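\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{On the Tight Subsidy of Envy-Free Orientations\\ in Multigraphs with Many Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ agents who are the vertices of a multigraph whose edges are goods. Each good is valued only by its endpoints and must go to one of them. Valuations are monotone, and each agent's largest marginal value is 1. Li, Sun, Suzuki and Xing showed that the worst-case total subsidy needed for envy-freeness lies between $n-2$ and $n-1$, and asked for its exact value. We prove that it is exactly $n-2$ for every $n\ge 32$. Some restriction on $n$ is necessary, since we show that the value exceeds $n-2$ for $3\le n\le 8$. For every $n\ge3$ we prove the upper bound $n-1-1/n$, which is tight for $n=3$ and $n=4$. Finally, if each good is relevant to at most $r\ge2$ agents and may be given to anyone, a total subsidy of $O(n\log r)$ suffices. All upper bounds are attained in polynomial time with value queries.
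\end{abstract}

\section{Introduction}

An allocation of indivisible goods is envy-free (EF) if every agent likes her own share at least as much as anyone else's. Such an allocation may not exist, but envy can be removed by paying the agents. Halpern and Shah \cite{HS} asked how large this subsidy must be when no good has marginal value above 1. For additive valuations the answer is $n-1$ \cite{BDNSV}. For monotone valuations the best known upper bound is $O(n\log n)$ \cite{DMS}.

Li, Sun, Suzuki and Xing \cite{LSSX} studied the question for orientations of multigraphs. Agents are vertices, goods are edges, and a good matters only to its endpoints, one of whom must receive it. With each agent's largest marginal value normalized to 1, they proved that a total of $n-1$ suffices for monotone valuations and that $n-2$ can be necessary. They showed that $n-2$ suffices on simple graphs, and left the exact bound for multigraphs open.

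We determine this bound for all $n\ge32$ and for $n=3,4$. Parallel edges turn out to matter in two ways. With few agents, they make $n-2$ insufficient. With many agents, $n-2$ suffices, but reaching it can require paying some agents \emph{more} than one dollar.

\subsection{Main results}

Table~\ref{tab} lists our bounds for multigraph orientations with monotone valuations, under the normalization of \cite{LSSX}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Agents & Upper Bound & Lower Bound\\
\hline
$n\ge32$ & $n-2$ (Theorem~\ref{thm:main}) & $n-2$ \cite{LSSX}\\
$9\le n\le31$ & $n-1-1/n$ (Theorem~\ref{thm:all}) & $n-2$ \cite{LSSX}\\
$5\le n\le8$ & $n-1-1/n$ (Theorem~\ref{thm:all}) & more than $n-2$ (Theorem~\ref{thm:lower})\\
$n=3,4$ & $n-1-1/n$ (Theorem~\ref{thm:all}) & $n-1-1/n$ (Theorem~\ref{thm:lower})\\
\hline
\end{tabular}
\caption{Worst-case total subsidy. The previous upper bound was $n-1$ in every row. For $14\le n\le31$, Theorem~\ref{thm:main} improves on the bound shown.}
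\label{tab}
\end{table}

The main result is the first row. We pay every agent a common amount $t$, less a discount earned by her bundle. If five agents attach little extra value to the goods they share with any single neighbor, a direct construction gives $n-2$. Otherwise we find about $n/3$ independent \emph{steps}. A step of height $s>1$ earns a discount of $s-1$ at $t=1$, and a discount of $s$ once $t\ge s$. High steps thus save money at once, while low steps make it profitable to raise $t$. Averaging over $t$ shows that $k$ steps save about $k^2/(2n)$ in total.

We also extend the linear bound beyond graphs, for allocations that need not be orientations. If each good is relevant to at most $r\ge2$ agents, a total of $n(6+8\log_2r)$ suffices (Theorem~\ref{thm:rank}). This is linear for fixed $r$, and it improves on $O(n\log n)$ when $r=n^{o(1)}$.

\subsection{Related works}

\paragraph{Graph Orientation}
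The graph model is due to Christodoulou et al.\ \cite{CFKS}. Deligkas et al.\ \cite{DEGK} proved that orientations that are envy-free up to one good exist for monotone valuations. Kanellopoulos et al.\ \cite{KNPSV} studied the complexity of EF orientations without payments. The closest work is \cite{LSSX}, which also proves a tight bound of $n/2$ for additive valuations. We take two ideas from it. The first is to split the goods of each pair in two and award a contested part by comparing values above agent-specific thresholds. Lemma~\ref{lem:complete} is a more flexible form of this rule. The second, used there for simple graphs, is to let one agent take all her edges.

\paragraph{Fair Division with Subsidy}
One dollar per agent suffices for additive valuations \cite{BDNSV} and for binary marginal values \cite{BKNS}. For general monotone valuations, the total was reduced from $O(n^2)$ \cite{BDNSV,KMSTY} to $O(n^{3/2}\sqrt{\log n})$ \cite{DS}, and then to $O(n\log n)$ by Dupr\'e la Tour, Mackenzie and Suzuki \cite{DMS}. Section~\ref{sec:rank} uses a lemma of \cite{DMS} and adapts their exchange argument, which resembles one in \cite{CKMS}. We combine it with rainbow cycles, introduced by Chaudhury et al.\ \cite{CGMMM} for a different fairness notion, and with the random selection argument of Akrami et al.\ \cite{AACGMM}.

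\section{Preliminaries}

Let $N=\{1,\dots,n\}$, with $n\ge3$, be the vertex set of a loopless multigraph. We call every pair $ij$ of distinct agents a \emph{link}, and write $E_{ij}$ for the possibly empty set of goods joining them. Let $E_i=\bigcup_jE_{ij}$. Valuations are given by value queries and satisfy $v_i(\emptyset)=0$, $v_i(S)=v_i(S\cap E_i)$, and
\begin{equation}\label{eq:norm}
0\le v_i(S\cup\{e\})-v_i(S)\le1,\qquad v_i(E_i)\ge1.
\end{equation}
In \cite{LSSX} each agent's largest marginal value is exactly 1. This implies \eqref{eq:norm}, and it holds in the examples of Section~\ref{sec:lower}. The condition $v_i(E_i)\ge1$ cannot be dropped, because a single good worth 1 to both endpoints would force a total of $n-1$.

An \emph{orientation} is a partition $(A_1,\dots,A_n)$ of the goods with $A_i\subseteq E_i$. It is EF with payments $p\ge0$ if $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j$. The total subsidy is $\sum_ip_i$. To \emph{normalize} the payments is to subtract the smallest one from all of them. This preserves EF and leaves some agent unpaid.

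\subsection{Algorithmic Components}

\paragraph{Balanced cuts}
Fix an order on each $E_{ij}$, and write $\bar S=E_{ij}\setminus S$ for $S\subseteq E_{ij}$. As a prefix $X$ grows, $(v_i+v_j)(X)-(v_i+v_j)(\bar X)$ goes from nonpositive to nonnegative in increments of at most 4. So some prefix satisfies
\begin{equation}\label{eq:bal}
\bigl|v_i(X)-v_i(\bar X)+v_j(X)-v_j(\bar X)\bigr|\le2.
\end{equation}
Fix one for each link, and call $X$ and $\bar X$ the \emph{sides} of the link. Let $\lambda_{ij}=\min\{v_i(X),v_i(\bar X)\}$. For a set $F$ of links, put
\[
\beta_i(F)=\max\bigl(\{0\}\cup\{\lambda_{ij}:ij\notin F\}\bigr).
\]
Agent $i$ gets at least this value if she receives a side of each of her links outside $F$. We abbreviate $\beta_i(\{jk\})$ to $\beta_i(jk)$.

\paragraph{Plans}
A \emph{plan} on $F$ consists of an orientation $B$ of the goods of the links in $F$, \emph{thresholds} $b_i\ge\beta_i(F)$ and \emph{discounts} $q_i\ge0$ such that
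\begin{align}
b_i+q_i&\le\max\{\beta_i(F),v_i(B_i)\}&&\text{for all }i\in N,\tag{P1}\\
v_i(B_j)&\le b_i+q_j&&\text{for all }(i,j)\text{ with }ij\in F.\tag{P2}
\end{align}
The \emph{excess} of $i$ on $S$ is $v_i(S)-b_i$. The \emph{conflict} of a link $ij\notin F$ is the maximum of $\min\{v_i(S)-b_i,\,v_j(S)-b_j\}$ over its two sides $S$.

\begin{lemma}\label{lem:complete}
In any plan, all conflicts are at most 1. If $t$ is at least every discount and every conflict, we can compute an EF orientation with $0\le p_i\le t-q_i$ for all $i$. Moreover, a link of conflict $x$ has an endpoint who is paid at most $t-x$.
\end{lemma}

\begin{proof}
Suppose $i$ and $j$ both have positive excess on a side $X$ of $ij\notin F$. Since $b_i\ge\lambda_{ij}$ and $b_j\ge\lambda_{ji}$, both strictly prefer $X$, and their thresholds are at least their values for $\bar X$. By \eqref{eq:bal} the two excesses sum to at most 2. Hence conflicts are at most 1.

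Extend $B$ to an orientation $A$ as follows. If both endpoints of a link outside $F$ strictly prefer the same side, give it to an endpoint with the larger excess on it, and give the other side to the other endpoint. Otherwise give each endpoint a side she weakly prefers. By (P1), $v_j(A_j)\ge b_j+q_j$ for all $j$. Let
\[
q'_j=\max\Bigl\{q_j,\ \max_{i\ne j}\bigl(v_i(A_j)-b_i\bigr)\Bigr\}.
\]
If $ij\in F$, the term $v_i(A_j)-b_i$ is at most $q_j$ by (P2). If $ij\notin F$, it is positive only when $j$ won a side that both prefer. It then equals the conflict of $ij$ and is at most $v_j(A_j)-b_j$. Thus $q_j\le q'_j\le t$ and $b_j+q'_j\le v_j(A_j)$. With $p_j=t-q'_j$ we obtain, for $i\ne j$,
\[
v_i(A_j)+p_j\le b_i+t\le v_i(A_i)+p_i.
\]
If a link has conflict $x>0$, the winner $j$ of its preferred side has $q'_j\ge x$. For $x\le0$ the last claim is immediate.
\end{proof}

We call this \emph{completing the plan at level $t$}. Taking $F=\emptyset$ and $t=1$, and then normalizing, recovers the bound $n-1$ of \cite{LSSX}.

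\paragraph{Stars and steps}
A \emph{star} consists of a hub, at least one leaf, and the links from the hub to the leaves. Given numbers $o_i\ge0$, define the \emph{truncated} valuations $u_i(S)=\max\{0,v_i(S)-o_i\}$. They vanish on $\emptyset$ and have marginal values in $[0,1]$. A \emph{local plan} is an orientation $B$ of the goods of the star, with numbers $c_i,q_i\ge0$ for its agents, such that
\[
c_i+q_i\le u_i(B_i),\qquad u_i(B_j)\le c_i+q_j\quad\text{whenever $ij$ is a link of the star.}
\]
On setting $b_i=o_i+c_i$, these inequalities give
\begin{equation}\label{eq:lift}
b_i+q_i\le\max\{o_i,v_i(B_i)\},\qquad v_i(B_j)\le b_i+q_j.
\end{equation}

Let $\phi(s,t)=s$ if $s\le t$, and $\phi(s,t)=s-1$ otherwise. A star \emph{yields the steps} $s_1,\dots,s_k$ if for every $t\ge1$ we can compute a local plan with all discounts at most $t$, together with disjoint sets $Z_1,\dots,Z_k$ of agents of the star, such that $\sum_{i\in Z_j}q_i\ge\phi(s_j,t)$ for each $j$. The next two lemmas are proved in Appendix~\ref{app:local}.

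\begin{lemma}\label{lem:pair}
A single link $ij$ with $V=\max\{u_i(E_{ij}),u_j(E_{ij})\}$ yields one step $s$ with $\min\{1,V\}\le s\le2$.
\end{lemma}

\begin{lemma}\label{lem:star}
Let $0\le\theta<1$. A star with hub $h$ and $\ell\ge2$ leaves, in which $u_i(E_{hi})>\theta$ for every leaf $i$, yields $\ell-1$ steps in $(\theta,2]$.
\end{lemma}

\section{Lower Bounds for Multigraphs}\label{sec:lower}

If $t$ is the largest payment in an EF orientation, then $v_i(A_i)+p_i\ge t$ for all $i$. Therefore
\begin{equation}\label{eq:lb}
\sum_ip_i\ge nt-\sum_iv_i(A_i).
\end{equation}
We first recall the example of \cite{LSSX}, for $n\ge4$. Agents 1 and 2 share one good worth 1 to both, which forces $t\ge1$. The others form a complete simple graph, and each has value 1 for the set of all her edges and 0 for its proper subsets. At most two agents obtain positive value, so \eqref{eq:lb} gives $n-2$. Parallel edges allow a stronger example.

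\begin{example}\label{ex}
Let $k=\lfloor(n-1)/2\rfloor$ and $\varepsilon_1,\dots,\varepsilon_k\in(0,1]$. Agents 1 and 2 share one good worth 1 to both. There are also $k$ disjoint pairs of agents. Pair $j$ shares a triple of goods, and both members value $0,1,2,3$ of these goods at $0,0,\varepsilon_j,1+\varepsilon_j$. For even $n$, the pairs partition $\{3,\dots,n\}$. For odd $n$, they partition $\{2,\dots,n\}$, the first pair is $\{2,3\}$, and agent 2 adds her values from her two links.
\end{example}

\begin{theorem}\label{thm:lower}
Let $n\ge3$ and $k=\lfloor(n-1)/2\rfloor$. Some instance requires a total subsidy of at least $n-1-\frac{k(k+1)}{2n}$, which exceeds $n-2$ for $3\le n\le8$. Also, for every $\eta>0$, some instance requires a total of at least $n-1-\eta$ if no payment may exceed 1.
\end{theorem}

\begin{proof}
In Example~\ref{ex}, we claim that $t\ge1$, and that $t\ge1+\varepsilon_j$ whenever triple $j$ is undivided. If the endpoints of an undivided link have no other goods, one of them envies the other by its full value. This proves the claim except for agents $1,2,3$ when $n$ is odd. There the following cases cover all orientations.
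\begin{itemize}
\item Agent 2 holds the whole triple. Then $p_3\ge1+\varepsilon_1$.
\item Agent 2 holds the single good. Then $p_1\ge p_2+1$. If agent 3 holds the whole triple, also $p_2\ge\varepsilon_1$.
\item Agent 1 holds the single good and agent 2 holds at most one good. Then $p_2\ge1$, and $p_2\ge1+\varepsilon_1$ if agent 3 holds the whole triple.
\item Agent 1 holds the single good and agent 2 holds two goods. Then $p_2\ge1-\varepsilon_1$ and $p_3\ge p_2+\varepsilon_1\ge1$.
\end{itemize}
If $h$ triples are undivided, then $\sum_iv_i(A_i)=1+h+\sum_j\varepsilon_j$. For $\varepsilon_j=j/n$ the claim gives $t\ge1+h/n$, and \eqref{eq:lb} gives the first bound. Its values for $n=3,\dots,8$ are $\frac53,\frac{11}4,\frac{17}5,\frac92,\frac{36}7,\frac{25}4$. If no payment exceeds 1, then $t=1$ and $h=0$. Choosing $\sum_j\varepsilon_j\le\eta$ gives the second bound.
\end{proof}

\section{Tight Bound for at Least 32 Agents}\label{sec:main}

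\begin{theorem}\label{thm:main}
Let $n\ge8$ and $k_0=\lceil(n-7)/3\rceil$. For every multigraph with valuations satisfying \eqref{eq:norm}, one can compute in polynomial time an EF orientation with every payment at most 2 and total subsidy at most
\[
\max\Bigl\{n-2,\ n-1-\frac{k_0(k_0-1)}{2n}\Bigr\}.
\]
For $n\ge32$ this bound equals $n-2$ and is tight.
\end{theorem}

Throughout this section $\theta=(n-2)/(n-1)$. Call agent $i$ \emph{keen} if $v_i(E_{ij})>\beta_i(ij)+\theta$ for some $j$, and fix one such $j=f(i)$. Call the other agents \emph{modest}. We first treat instances with several modest agents.

\begin{lemma}\label{lem:modest}
If at least five agents are modest, we can compute an EF orientation with every payment at most 1 and total subsidy at most $n-2$.
\end{lemma}

\begin{proof}
We maintain a set $U$ of \emph{candidates}, initially five modest agents. We also maintain a set $W$ of \emph{winners} and a set $F$ of links, both initially empty. An agent $j\notin W$ \emph{blocks} a candidate $i\ne j$ if
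\[
v_j(E_{ij})>\beta_j(F\cup\{ij\})+\theta.
\]
When $w$ blocks $a$, we may make a \emph{sale}. We add $w$ to $W$ and $wa$ to $F$, and set $a_w=a$. We choose $a'_w\notin\{w,a\}$ maximizing $\lambda_{aa'_w}$, and remove $a_w$ and $a'_w$ from $U$.

By induction, no link of $F$ touches a candidate, and so candidates, being modest, never block. The link $a_wa'_w$ is outside $F$ just after the sale. It stays outside, since neither endpoint is a candidate afterwards.

Let $F'$ be either $F$, or $F$ together with all links of one remaining candidate. In both cases $a_wa'_w\notin F'$, so every winner $w$ satisfies
\[
v_{a_w}(E_{wa_w})\le\beta_{a_w}(F')+\theta,\qquad v_w(E_{wa_w})>\beta_w(F')+\theta.
\]
Give $E_{wa_w}$ to $w$, and set
\begin{equation}\label{eq:win}
q_w=\min\{1,\,v_w(E_{wa_w})-\beta_w(F')\}>\theta,\qquad b_w=v_w(E_{wa_w})-q_w.
\end{equation}
For $j\notin W$, set $b_j=\beta_j(F')$ and $q_j=0$. Then $b_j\ge\beta_j(F')$ for all $j$, (P1) holds for $F'$, and (P2) holds on the links of $F$. If $|W|=3$, take $F'=F$ and complete at level 1. The total is at most $n-3\theta\le n-2$.

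Now make sales as long as $|W|<3$ and some agent $j$ blocks a candidate $a$ that maximizes $v_j(E_{ja})$ over $U$, always selling such a link. We may assume that this stops with $|W|\le2$, so $U\ne\emptyset$.

\emph{Case 1: every candidate is blocked.} Suppose $j$ blocks two candidates. For one of them, say $i$, we have $\beta_j(F\cup\{ij\})=\beta_j(F)$, and so $v_j(E_{ij})>\beta_j(F)+\theta$. Then $j$ also blocks a candidate maximizing $v_j(E_{ja})$, and we would not have stopped. Hence the candidates can be assigned distinct blockers. Their blocking inequalities persist as $F$ grows. Each sale removes at most two of the original five candidates, so we can continue with these blockers until $|W|=3$.

\emph{Case 2: some candidate $i$ is not blocked.} Let $F'$ consist of $F$ and all links of $i$. Use the thresholds and discounts above, and give $E_i$ to $i$. Let $t\le1$ be the maximum of $\theta$, the winners' discounts and the conflicts outside $F'$. Reset $q_i=t$. Condition (P1) holds for $i$ because $b_i=0$ and $v_i(E_i)\ge1$. For $j\notin W\cup\{i\}$ we have $v_j(E_{ij})\le b_j+\theta$. For $w\in W$, the choice of $a_w$ gives $v_w(E_{iw})\le v_w(E_{wa_w})=b_w+q_w$. So (P2) holds on the links of $i$ as well.

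Complete this plan at level $t$, which leaves $i$ unpaid. If $t=\theta$, the total is at most $(n-1)\theta=n-2$. Otherwise $t$ is a winner's discount or a conflict. By Lemma~\ref{lem:complete} a second agent is then unpaid, and the total is at most $(n-2)t$.
\end{proof}

When almost all agents are keen, we pack them into stars.

\begin{lemma}\label{lem:pack}
If $n'$ agents are keen, we can compute vertex-disjoint stars in which every leaf $i$ is keen and has hub $f(i)$, and whose leaf counts $\ell$ satisfy $\sum\max\{1,\ell-1\}\ge n'/3$.
\end{lemma}

\begin{proof}
Start with no stars, and apply the following moves to uncovered keen agents $i$ while possible.
\begin{itemize}
\item If $f(i)$ is uncovered or is a hub, attach $i$ to $f(i)$ as a leaf.
\item If $f(i)$ is a leaf of a star with at least two leaves, detach $f(i)$ and make it a hub with leaf $i$.
\item If $f(i)=f(i')$ is the only leaf of a star, for another uncovered keen agent $i'$, replace that star by the star with hub $f(i)$ and leaves $i,i'$.
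\end{itemize}
Each move increases the number of covered agents. At the end, $f$ maps the uncovered keen agents injectively to leaves of one-leaf stars. So a one-leaf star accounts for at most 3 keen agents, and a star with $\ell\ge2$ leaves for at most $\ell+1\le3(\ell-1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:modest} we may assume that at least $n-4$ agents are keen. Take the stars of Lemma~\ref{lem:pack}, let $F$ be the set of their links, and truncate at $o_i=\beta_i(F)$. A leaf $i$ lies on only one link of $F$, so $u_i(E_{if(i)})>\theta$. By Lemmas~\ref{lem:pair} and~\ref{lem:star}, the stars yield $K$ steps in $(\theta,2]$, where $(n-4)/3\le K\le n-1$.

For $t\ge1$, combine the local plans of all stars, and give each uncovered agent $i$ threshold $\beta_i(F)$ and discount 0. By \eqref{eq:lift} this is a plan on $F$. Complete it at level $t$ and normalize. Let $C(t)$ be the resulting total subsidy. The algorithm tries $t=1$ and every step larger than 1, and returns the cheapest outcome.

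At $t=1$, fix an unpaid agent. She belongs to at most one of the sets $Z_j$. Discard the corresponding step, or an arbitrary step if there is none. Let $s_1\le\dots\le s_k$ be the remaining steps, so that $k_0\le k=K-1\le n-2$. Put $\sigma=\sum_{j\le k}(s_j-1)$, and let $\mu$ count the indices with $s_j\le1$. Summing the payments of the other $n-1$ agents gives
\[
C(1)\le n-1-\sum_{j\le k}\phi(s_j,1)=n-1-\sigma-\mu.
\]
At level $t_j=\max\{1,s_j\}$, at least $j$ of the steps are at most $t_j$, so
\[
C(t_j)\le nt_j-\sigma-j.
\]
Since $n(1-\theta)\le2$, we have $\sum_jnt_j\le n(k+\sigma)+2\mu$. Therefore
\begin{align*}
(n-k)C(1)+\sum_{j=1}^kC(t_j)
&\le(n-k)(n-1-\sigma-\mu)+n(k+\sigma)+2\mu-k\sigma-\tfrac{k(k+1)}2\\
&=n(n-1)-\tfrac{k(k-1)}2-(n-k-2)\mu.
\end{align*}
The left side is a sum of $n$ totals computed by the algorithm, and $n-k-2\ge0$. So one of them is at most $n-1-k_0(k_0-1)/(2n)$.

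If $n\ge32$, then $k_0\ge9$ and $k_0(k_0-1)/2\ge4k_0\ge3k_0+7\ge n$. The bound is then $n-2$, which is tight by Section~\ref{sec:lower}. The constructions only need the values of prefixes and suffixes of links. There are at most $n$ packing moves and $n$ levels, so the running time is polynomial.
\end{proof}

\section{Improved Bound for Three or More Agents}\label{sec:all}

With few agents we cannot afford to discard a step. We instead find a discount close to 1 that is compatible with one further step.

\begin{theorem}\label{thm:all}
For every multigraph with $n\ge3$ agents and valuations satisfying \eqref{eq:norm}, one can compute in polynomial time an EF orientation with total subsidy at most $n-1-1/n$. This is tight for $n=3$ and $n=4$.
\end{theorem}

\begin{proof}
Tightness follows from Theorem~\ref{thm:lower}. For the upper bound, note the following consequence of completing at level 1 and normalizing.
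\begin{quote}
$(*)$ It suffices to find a plan with all discounts at most 1 and two discounts at least $1/n$.
\end{quote}

Write $\beta_i=\beta_i(\emptyset)$, and let $\tau$ be the largest conflict of the plan with $F=\emptyset$, $b=\beta$ and $q=0$. If $\tau\le1-\frac1{n(n-1)}$, complete at level $1-\frac1{n(n-1)}$ and normalize. Otherwise $5/6<\tau\le1$. Relabel the agents so that a side $X$ of link $12$ satisfies $v_1(X)-\beta_1\ge v_2(X)-\beta_2=\tau$. The differences $\Delta_i=v_i(X)-v_i(\bar X)$ then satisfy
\begin{equation}\label{eq:delta}
\Delta_i\ge v_i(X)-\beta_i\ge\tau\quad(i=1,2),\qquad\Delta_1+\Delta_2\le2.
\end{equation}
When we check (P1) below, we use that an agent $i$ who holds a side of a link $ij\in F$ has $v_i(B_i)\ge\lambda_{ij}$.

\emph{Step 1.} We may assume that every side $S$ of every link satisfies
\begin{equation}\label{eq:sides}
v_1(S)\le v_1(X),\qquad v_w(S)\le\beta_w+\tau\quad(w\ne1).
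\end{equation}
Suppose agent $w$ violates \eqref{eq:sides} on a side $S$ of a link $ww'$. This link is not $12$. Also $v_w(S)>\beta_w+\tau$, so $v_{w'}(S)\le\beta_{w'}+\tau$ by the choice of $\tau$. Give $S$ to $w$. Give $X$ to agent 1 if $w\ne1$, and to agent 2 if $w=1$. Give the opposite sides to the other endpoints. The holders of $S$ and $X$ get discount $\tau$, and everyone else gets 0. Keep the thresholds $\beta$, except that $b_1=v_1(S)-\tau$ if $w=1$. This is a plan on $\{12,ww'\}$, and $(*)$ applies.

\emph{Step 2.} Suppose $v_j(E_{3j})\le\beta_j(3j)+1$ for all $j\ne3$. Let $F$ be the set of links of agent 3, and give her $E_3$. Use the thresholds $\beta_i(F)$, with $q_3=1$ and all other discounts 0. This is a plan in which link $12$ has conflict at least $\tau$. Completing it at level 1 costs at most $n-1-\tau$. So we may fix $j$ with
\[
v_j(E_{3j})>\beta_j(3j)+1.
\]

\emph{Step 3.} Let $(a,a')=(1,2)$ if $j=2$, and $(a,a')=(2,1)$ otherwise. Thus $a\notin\{3,j\}$. Put $\gamma=\min\{1,v_a(X)-\beta_a\}\ge\tau$, and truncate at
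\[
o_{a'}=\max\{\beta_{a'}(3j),\,v_{a'}(X)-\gamma\},\qquad o_w=\beta_w(3j)\quad(w\ne a').
\]
By \eqref{eq:delta}, $v_{a'}(X)-\gamma\le v_{a'}(\bar X)+2-2\tau<\beta_{a'}(3j)+1/3$. Hence $u_j(E_{3j})>2/3$, and by Lemma~\ref{lem:pair} link $3j$ yields a step $s>2/3$.

We extend any local plan for $3j$ to a plan on $\{12,3j\}$ by giving discount $\gamma$ to an agent whose discount was 0. Put $c_w=q_w=0$ for $w\notin\{3,j\}$, and $b_w=o_w+c_w$ for all $w$. Give $X$ to $a$, set $q_a=\gamma$, and give $\bar X$ to $a'$. By \eqref{eq:lift} and the choice of $o$, all conditions hold, except possibly (P1) for $a'$.

If that condition fails, then $o_{a'}>\beta_{a'}(3j)$ and $a'$ gets truncated value 0 from link $3j$. Hence $q_{a'}=0$ and $b_{a'}=v_{a'}(X)-\gamma>v_{a'}(\bar X)$, which gives $\Delta_{a'}>\gamma$. It follows that $v_a(X)-\beta_a=\gamma$, since otherwise $\gamma=1$ and both $\Delta_a$ and $\Delta_{a'}$ exceed 1. So both agents have excess exactly $\gamma$ on $X$. Swapping the two sides and moving the discount $\gamma$ to $a'$ gives a plan.

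All conflicts of the resulting plan are at most $\gamma$. This is clear if $\gamma=1$. Otherwise \eqref{eq:sides} shows that each agent outside $\{3,j\}$ has excess at most $\gamma$ on every side, and every link other than $3j$ has such an endpoint.

\emph{Step 4.} Take the local plan for $t=1$. If one of its discounts is at least $1/n$, then $(*)$ applies to its extension. Otherwise its discounts sum to less than $2/3$, which forces $s>1$. Completing its extension at level $\gamma$ costs $C_0\le(n-1)\gamma-(s-1)$. Extending the local plan for $t=s$ and completing at level $s$ costs $C_1\le(n-1)s-\gamma$. Thus
\[
(n-1)C_0+C_1\le n(n-2)\gamma+n-1\le n^2-n-1,
\]
and $\min\{C_0,C_1\}\le n-1-1/n$.
\end{proof}

\section{Subsidy Bounds Beyond Graphs}\label{sec:rank}

In this section we assume only that $v_i(\emptyset)=0$, that marginal values lie in $[0,1]$, and that each good is relevant to at most $r\ge2$ agents. A good is \emph{relevant} to an agent if it has nonzero marginal value for her on some set. Goods may be given to any agent, so the result is not about orientations.

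\begin{theorem}\label{thm:rank}
In this setting, one can compute in polynomial time an EF allocation of all goods with total subsidy at most $n(6+8\log_2r)$.
\end{theorem}

The first phase, proved in Appendix~\ref{app:rank}, leaves a number of goods that does not depend on $n$.

\begin{lemma}\label{lem:few}
One can compute in polynomial time an EF partial allocation, with payments in $[0,1]$, that leaves fewer than $2r^2$ goods unallocated.
\end{lemma}

The second phase uses a known result, which holds for all valuations with marginal values in $[0,1]$.

\begin{lemma}[{Dupr\'e la Tour, Mackenzie and Suzuki \cite[Lemma 1]{DMS}}]\label{lem:dms}
Suppose an EF partial allocation leaves $k\ge1$ goods unallocated, and its $n$ bundles have payments $p_j$ and weights $w_j\ge1$ with $0\le p_j<2+\log_2w_j$. In polynomial time one can allocate $b\ge1$ more goods, for some $b$, and update the owners, payments and weights so that EF and these inequalities still hold. The total weight grows by a factor of at most $1+4b/k$.
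\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Start from Lemma~\ref{lem:few} with unit weights, and apply Lemma~\ref{lem:dms} until no good remains. As in \cite{DMS}, the bounds $1+4b/k\le\bigl(\frac{k+1}{k-b+1}\bigr)^4$ telescope. The final total weight is therefore at most $n(2r^2)^4$. By concavity of the logarithm,
\[
\sum_jp_j\le2n+n\log_2\Bigl(\frac1n\sum_jw_j\Bigr)\le n(6+8\log_2r).\qedhere
\]
\end{proof}

\section{Conclusion}

For normalized monotone valuations on multigraphs, the worst-case subsidy of an EF orientation is $5/3$ for three agents, $11/4$ for four agents, and $n-2$ for $n\ge32$. We have not determined it for $5\le n\le31$. In particular, the least $n_0$ such that $n-2$ suffices for all $n\ge n_0$ lies between 9 and 32. We also do not know whether Theorem~\ref{thm:rank} holds when each good must go to an agent to whom it is relevant.

\appendix

\section{Missing Proofs from Section 2}\label{app:local}

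For a subset $S$ of a link at $i$, write $d_i(S)=u_i(S)-u_i(\bar S)$. Adding one good to $S$ increases $d_i(S)$ by at most 2.

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
If $V<1$, give the whole link to an agent who values it at $V$, with discount $V$. Set all other numbers to 0 and take $s=V$.

Otherwise let $P^+$ be the shortest prefix with $\max\{d_i(P^+),d_j(P^+)\}\ge1$. It exists and is nonempty. Name the agents so that $d_i(P^+)\ge d_j(P^+)$, and let $s=\max\{1,d_j(P^+)\}$. Give $P^+$ to $i$ and its complement to $j$, and set
\[
q_i=s,\qquad q_j=0,\qquad c_i=u_i(\overline{P^+}),\qquad c_j=u_j(\overline{P^+}).
\]
Since $d_j(P^+)\le s\le d_i(P^+)$, this is a local plan, and it serves for every $t\ge s$. If $s=1$ we are done.

Suppose $s>1$, and let $P$ be $P^+$ without its last good. Both agents have $d(P^+)\ge s$, so both have $u(P)\ge s-1$ and $-1<d(P)<1$. Rename them so that $d_i(P)\ge d_j(P)=:\delta$. Give $P$ to $i$ and $\bar P$ to $j$, and set
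\[
q_i=\max\{\delta,s-1\},\qquad q_j=q_i-\delta,\qquad c_i=u_i(P)-q_i,\qquad c_j=u_j(P)-q_i.
\]
These numbers are nonnegative, because both agents value $P$ at least $\max\{\delta,s-1\}$. Moreover,
\[
c_i+q_i=u_i(P),\quad c_j+q_j=u_j(\bar P),\quad u_j(P)=c_j+q_i,\quad u_i(\bar P)\le u_i(P)-\delta=c_i+q_j.
\]
So this is a local plan with $q_i\ge s-1$. If both discounts are at most 1, then $s\le2$ and the plan serves for $1\le t<s$.

Otherwise subtract $\max\{q_i,q_j\}-1$ from both discounts and add it to $c_i$ and $c_j$. The discounts stay nonnegative since $|\delta|<1$, and the larger one is now 1. This plan shows that the link yields the step 1.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
A \emph{request} of leaf $i$ is a pair $(S,\gamma)$ with $S\subseteq E_{hi}$ and $0\le\gamma\le d_i(S)$. It is \emph{exact} if $\gamma=d_i(S)$. Its \emph{offer} is $\max\{u_h(S)-\gamma,\,u_h(\bar S)\}$.

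We first give each leaf an exact \emph{low} request $(S_i,\gamma_i)$ with $\gamma_i\le1$. If $u_i(E_{hi})<1$, take $(E_{hi},u_i(E_{hi}))$. Otherwise let $P_i^+$ be the shortest prefix with $d_i(P_i^+)\ge1$, and let $P_i$ be the preceding prefix, so that $-1\le d_i(P_i)<1$. Let $S_i$ be whichever of $P_i,\bar P_i$ has the larger value under $u_i$, and let $\gamma_i=|d_i(P_i)|$. Let $c$ be the largest offer of a low request, attained by leaf $i_0$.

Next we give each leaf $i\ne i_0$ a step $s_i$ and a \emph{high} request. If $u_i(E_{hi})<1$, let $s_i=\gamma_i\in(\theta,1)$, and let the high request equal the low one. Otherwise put
\[
s_i=\max\bigl\{1,\ \min\{d_i(P_i^+),\,u_h(P_i^+)-c\}\bigr\}.
\]
Since $s_i\le d_i(P_i^+)$, we can take $(P_i^+,s_i)$ as the high request. The definition of $c$ gives $u_h(P_i)\le c+\gamma_i$. Hence $u_h(P_i^+)-c\le1+\gamma_i$, and so
\[
s_i-1\le\gamma_i\le1.
\]
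If this high request is not exact, then $s_i<d_i(P_i^+)$, which implies $u_h(P_i^+)\le c+s_i$.

Fix $t\ge1$. Select the high request of each $i\ne i_0$ with $s_i\le t$, and the low request of every other leaf. All selected numbers $\gamma$ are at most $t$, and that of $i\ne i_0$ is at least $\phi(s_i,t)$. Let $c_h$ be the largest offer of a selected exact request. The low request of $i_0$ is selected, so $c_h\ge c$. Thus every selected request $(S,\gamma)$, exact or not, satisfies $u_h(S)\le c_h+\gamma$.

For each leaf $i$ with selected request $(S,\gamma)$, give $S$ to $i$ and $\bar S$ to $h$. Set $q_i=\gamma$ and $c_i=u_i(\bar S)$, and set $q_h=0$. All conditions of a local plan hold, except possibly $c_h\le u_h(B_h)$.

Let $(S,\gamma)$ be a selected exact request with offer $c_h$, made by leaf $i$. If $c_h=u_h(\bar S)$, the last condition holds too. Otherwise $c_h=u_h(S)-\gamma\ge u_h(\bar S)$. In that case swap $S$ and $\bar S$, and set $q_h=\gamma$ and $q_i=0$. Now $c_h+q_h=u_h(S)\le u_h(B_h)$ and $u_h(\bar S)\le c_h+q_i$. Leaf $i$ has $c_i+q_i=u_i(\bar S)$, and exactness gives $u_i(S)=c_i+q_h$. Raising $q_h$ only relaxes the conditions of the other leaves.

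In both cases we have a local plan in which the selected numbers are the discounts of distinct agents. So the star yields the steps $s_i$ for $i\ne i_0$.
\end{proof}

\section{Missing Proof from Section~\ref{sec:rank}}\label{app:rank}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
Start with empty bundles and zero payments. We show how to allocate another good whenever at least $\kappa=2r^2$ goods remain.

By a shortest-path computation, raise the payments to a maximal EF vector with $p\le1$. Let $U_i=v_i(A_i)+p_i$, and call $x$ a \emph{root} if $p_x=1$. Draw an arc $j\to i$ if $v_j(A_i)+p_i=U_j$. Every agent is reachable from a root, since otherwise the payments of all unreachable agents could be raised slightly. Fix a spanning forest of arcs directed away from the roots, and let $\rho(i)$ be the root of $i$.

For a root $x$ and an unallocated good $g$, let
\[
\delta(x,g)=\max_i\bigl(v_i(A_x\cup\{g\})+1-U_i\bigr).
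\]
Taking $i=x$ shows that $\delta(x,g)\ge0$. EF and the bound on marginal values give $\delta(x,g)\le1$. If some $\delta(x,g)=0$, add $g$ to $A_x$, which preserves EF. Otherwise fix a maximizer $a(x,g)$ for each pair. By EF, $g$ is relevant to this agent. So $f_g(x)=\rho(a(x,g))$ lies in the set $T_g=\{\rho(i):g\text{ is relevant to }i\}$, which has at most $r$ elements.

Fix $\kappa$ unallocated goods. Following \cite{AACGMM}, choose $x_g\in T_g$ for each of them, uniformly and independently. Call $g$ \emph{bad} if none of the other goods $h$ has $f_h(x_g)=x_h$. The expected number of bad goods is at most
\[
\kappa(1-1/r)^{\kappa-1}\le(2re^{-r})^2<1.
\]
Given $x_g$, the probability that $g$ is bad is a product over the other goods. The method of conditional expectations therefore finds a choice with no bad good in polynomial time.

Following $g\mapsto h$ now gives a cycle of distinct goods, and hence a closed walk on the roots whose arcs carry distinct goods. From it we extract distinct roots $y_1,\dots,y_L$ and distinct goods $g_1,\dots,g_L$, with $L\ge1$, such that $f_{g_l}(y_l)=y_{l+1}$, indices being cyclic.

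For each $l$, give $a(y_l,g_l)$ the bundle $A_{y_l}\cup\{g_l\}$ with payment $1-\delta(y_l,g_l)$. Every other agent on the forest path from $y_{l+1}$ to $a(y_l,g_l)$ takes the bundle and payment of her successor. The paths lie in different trees, and they release exactly the bundles being enlarged. Each agent $i$ keeps utility $U_i$, and no bundle with its payment is worth more than $U_i$ to her. So EF is preserved, payments stay in $[0,1]$, and $L$ more goods are allocated.
\end{proof}

\end{document}
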